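# What a Curious Agent Learns from Noisy Decentralized Gradient Descent on Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curious agent in decentralized optimization sees only some of the messages, and those it misses feed back nonlinearly into those it sees. We determine what such an adversary learns from gradient descent with persistent Gaussian noise over an infinite horizon. We assume bounded Lipschitz gradients, fixed doubly stochastic weights, and slowly varying square-summable stepsizes. The adversary is passive and records $r$ fixed independent linear combinations of the messages, not all of which vanish at consensus. Almost surely and to leading order, its cumulative privacy loss is that of a full eavesdropper after the local objectives are projected onto $r$ explicit weighted sums. For curious agents these sums come from the Kron reduction of the network. The law gives the exact factor by which decentralization amplifies each agent's privacy, and we prove a finite-horizon differential privacy bound with the same factor. Changes that preserve the $r$ sums can be protected forever with an arbitrarily small total budget. For stepsizes of order $k^{-\gamma}$ with $1/2<\gamma<1$, and under coercivity, second-order smoothness and nondegeneracy, the algorithm still converges to a local minimum. The loss then diverges exactly when a gradient or Hessian of one of the sums differs at that minimum. For $0<\gamma\le1/2$, preserving the sums no longer guarantees a finite loss, unless the adversary already sees all states.

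## 1 Introduction

Many tasks in sensing, control and machine learning require $m$ agents to solve

$$\min_{\theta\in\mathbb R^d}F(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta)\tag{1}$$

by talking only to their neighbors, where $f_i$ is built from the data of agent $i$. Gradient methods for (1) are well understood in the convex case [2]. In the nonconvex case, noisy versions avoid saddle points [3]. Since shared gradients can expose raw data [4], noise is also the usual means of protecting privacy.

Wang and Başar [1] proposed an algorithm in which the same persistent Gaussian noise serves both purposes. Their privacy theorems concern one iteration and an adversary that sees every message. For honest-but-curious agents, they remark that the protection should be stronger, and that unobserved agents may even have zero sensitivity. This leaves open how much such an adversary learns from the whole run. The question matters because exact convergence conflicts with a finite budget for arbitrary changes of data [6]. Finite budgets have been obtained by giving up accuracy [5] or by restricting which objectives are adjacent [7].

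Partial observation is the subject of network differential privacy [8]. Amplification bounds are known when gradient steps are separated by repeated gossip [9]. Closest to our work are the linear-system and matrix-factorization accounts of gossip in [10,11], and the finite-horizon information bounds for quadratic losses in [12]. They are built on the linear map from inputs to observed messages, which we also use. The information disclosed by linear consensus is studied in [13], and [14] reconstructs the data of distant agents in the absence of noise. Individual contributions can be hidden by adding correlated masks [15,16]. To our knowledge, none of these works gives the asymptotic loss for a given nonconvex instance, or identifies the changes whose total loss is finite. The difficulty is that unobserved agents evaluate their gradients at unobserved states, so the adversary faces a nonlinear filtering problem.

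In this paper, we answer both questions for the algorithm of [1], without adding masks or gossip rounds. The answer depends on the network and the adversary only through one $m\times m$ orthogonal projector $\Pi$.

The main contributions are as follows. All assume bounded Lipschitz gradients, fixed doubly stochastic weights, and a passive linear observer as defined in Sec. 2.3.

1) For slowly varying square-summable stepsizes, we prove an almost sure law for the cumulative privacy loss between any two instances (Theorem 2). For changes at agent $j$, a divergent loss is asymptotically $\Pi_{jj}$ times that of a full eavesdropper. This factor is never below $1/m$.

2) We prove an explicit $(\epsilon,\delta)$ bound for all horizons and stepsizes, with the same sharp factor (Theorem 3). Changes annihilated by $\Pi$ can be given an arbitrarily small infinite-horizon budget, and no other change has a finite budget on all instances (Corollary 3).

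3) For stepsizes of order $k^{-\gamma}$ with $1/2<\gamma<1$, under coercivity, second-order smoothness and nondegeneracy, we show that the loss after $K$ rounds has order $K$, $K^{1-\gamma}$ or $1$. We give the constants in the two divergent cases (Theorem 4).

4) We show that $\gamma=1/2$ is the threshold. If some state is hidden and $0<\gamma\le1/2$, a change annihilated by $\Pi$ can be detected with certainty (Theorem 5).

Sec. 2 formulates the problem, and Sec. 3 presents the algorithm and defines $\Pi$. Sec. 4 treats convergence and Sec. 5 treats privacy. Sec. 6 gives examples and Sec. 7 concludes.

**Notations:** A stacked variable is an $m\times d$ matrix whose $i$th row belongs to agent $i$. It lies in a subspace of $\mathbb R^m$ if its columns do. We use the Euclidean (Frobenius) norm for vectors and stacked variables, and the operator norm for matrices acting on them. For a sequence, $\|v\|_K^2=\sum_{k<K}\|v^k\|^2$. We write $J=I-\mathbf 1\mathbf 1^T/m$, and $\bar x$ for the average of the rows of $x$. The stack $\nabla f(x)$ has rows $\nabla f_i(x_i)$, and for a single point $\theta$ the stack $\nabla f(\theta)$ has rows $\nabla f_i(\theta)$. The relation $a_K\sim b_K$ means $a_K/b_K\to1$.

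## 2 Problem Formulation

### 2.1 Objective functions

An instance is a tuple $f=(f_1,\dots,f_m)$. Convexity is never assumed.

**Assumption 1.** Each $\nabla f_i$ is $\nu$-Lipschitz and satisfies $\|\nabla f_i\|\le G$.

The next assumption is needed only for statements about convergence to a minimum.

**Assumption 2.** Each $f_i$ has a Lipschitz Hessian, $F$ is coercive, and $\nabla^2F$ is nonsingular at every stationary point of $F$.

### 2.2 Interaction topology

Agent $j$ sends to agent $i$ when $w_{ij}>0$. The graph may be directed.

**Assumption 3.** $W=\{w_{ij}\}$ is doubly stochastic, $m\ge2$, and $\eta=\|W-\mathbf 1\mathbf 1^T/m\|<1$.

### 2.3 Privacy under partial observation

In round $k$, agent $j$ forms a vector $y_j^k$ and sends $w_{ij}y_j^k$ to agent $i$. The adversary knows the algorithm and its parameters. Its *view* is

$$V_K=(Cy^0,\dots,Cy^{K-1}),\qquad C\in\mathbb R^{r\times m},\quad\operatorname{rank}C=r,\quad C\mathbf 1\ne0 .$$

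This covers the following attacks.

- *Eavesdropping.* $C$ selects the senders on the tapped links. A full eavesdropper has $C=I$.
- *Honest-but-curious coalitions.* $C$ selects the members and their in-neighbors.
- *Coalitions that receive only sums.* The row space of $C$ is spanned by $e_a^T$ and $e_a^TW$ for the members $a$. This models secure summation within neighborhoods.

In the last two cases we compare instances that agree on the coalition. The members' states and noise are then functions of the view and add no information.

Let $P_f$ be the law of the infinite view on instance $f$, and let $P_{f,K}$ be the law of $V_K$. The cumulative privacy loss against the alternative $f+h$ is

$$L_K=\ln\frac{dP_{f,K}}{dP_{f+h,K}}(V_K).$$

**Definition 1.** The view is $(\epsilon,\delta)$-differentially private for the pair $f,f+h$ if $P_f(A)\le e^\epsilon P_{f+h}(A)+\delta$ for every event $A$ of the view, and likewise with the two instances exchanged.

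The limit of $L_K$ gives the Lebesgue decomposition of the two laws. The event $\{L_K\to+\infty\}$ has probability zero under $P_{f+h}$, so on it the adversary rules out $f+h$ with certainty. On the event that $L_K$ has a finite limit, the laws are equivalent.

## 3 The Algorithm and Its Reduced Objectives

We study Algorithm 2 of [1], started from a common public point, $x^0=y^{-1}=\mathbf 1\theta_0^T$:

$$y^k=x^k-\lambda_k\big(\nabla f(x^k)+n^k\big),\qquad x^{k+1}=Wy^k.\tag{2}$$

The entries of the $n^k$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and $\lambda_k>0$. Put $\rho_0=1$ and $\rho_k=\lambda_{k-1}/\lambda_k$, and define

$$S_K^2=\sum_{k<K}\lambda_k^2,\qquad R_K^2=1+\sum_{k<K}(\rho_k-1)^2 .$$

**Assumption 4.** $S_\infty<\infty$ and $R_\infty<\infty$.

This allows $\lambda_k=\lambda(k+1)^{-\gamma}$ with $1/2<\gamma\le1$ after any finite initial phase. In particular, it covers the schedules used in the experiments of [1].

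Let $\mathcal N=\ker C$ be the space of invisible displacements of the messages. Define

$$\mathcal H=\big((I-W)\mathcal N\big)^\perp,\qquad\Pi=\text{the orthogonal projector onto }\mathcal H .$$

We call $\sum_j\varphi_jf_j$, for $\varphi\in\mathcal H$, the *reduced objectives*. Two instances have the same reduced objectives up to constants exactly when $\Pi\nabla h\equiv0$. The reason for the definition is that a change $(I-W)u$ of the gradients, with $u\in\mathcal N$, can be absorbed to first order by the invisible displacement $-\lambda_ku$.

The kernel of $I-W$ is spanned by $\mathbf 1\notin\mathcal N$, so $I-W$ is injective on $\mathcal N$. Hence

$$\dim\mathcal H=r,\qquad\mathbf 1\in\mathcal H.\tag{3}$$

There is also a unique linear map $U:\mathbb R^m\to\mathcal N$ with $(I-W)U=I-\Pi$. We set $\tau=\|U\|$. Since $\|Wu\|<\|u\|$ unless $u$ is a multiple of $\mathbf 1$, there is $\vartheta<1$ with $\|Wu\|\le\vartheta\|u\|$ on $\mathcal N$.

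In all three attacks of Sec. 2.3, $\tau\le\sqrt m/(1-\eta)$. Indeed, every $u\in\mathcal N$ then has a zero coordinate. This gives $\|u\|\le\sqrt m\|Ju\|$, while $\|(I-W)u\|\ge(1-\eta)\|Ju\|$.

**Remark 1.** Suppose $C$ selects a set $O$ of agents. Then $\varphi\in\mathcal H$ means that $\varphi_j=\sum_iw_{ij}\varphi_i$ for all $j\notin O$. Consider the random walk that moves from $j$ to $i$ with probability $w_{ij}$, and let $\pi_o(j)$ be the probability that, started at $j$, it first meets $O$ at $o$. The vectors $\pi_o$ form a basis of $\mathcal H$, so the reduced objectives are spanned by

$$F_o=\sum_j\pi_o(j)f_j,\qquad o\in O .$$

This is the rule by which Kron reduction moves injected currents to the boundary of an electrical network [17].

## 4 Convergence Analysis

### 4.1 Consensus and anchoring

Consider any recursion $y^k=Wy^{k-1}-\lambda_kb^k$ with $Jy^{-1}=0$, and let $x^k=Wy^{k-1}$. Then

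$$Jy^k=-\sum_{l\le k}\lambda_lW^{k-l}Jb^l,\qquad\|Jy^k\|\le\sum_{l\le k}\eta^{k-l}\lambda_l\|b^l\|.\tag{4}$$

**Lemma 1.** Let $Z_K=(1-\eta)^{-1}\big(\sum_{k<K}\lambda_k^2\|b^k\|^2\big)^{1/2}$. Then

$$\|Jy\|_K\le Z_K,\qquad\|Jx\|_K\le\eta Z_K,\qquad\sum_{1\le k<K}\|x^k-x^{k-1}\|^2\le4Z_K^2 .$$

*Proof.* The first bound is Young's convolution inequality applied to (4). The second follows from $\|Jx^k\|\le\eta\|Jy^{k-1}\|$. For the third, use $x^{k+1}-x^k=(W-I)Jx^k-\lambda_kWb^k$ and $(1+\eta)\eta+(1-\eta)\le2$. ∎

If $b^k-n^k$ is bounded and $S_\infty<\infty$, then $\mathbb EZ_\infty^2<\infty$. The agents therefore reach consensus almost surely.

Fix $c\in\mathbb R^m$ with $c^T\mathbf 1=1$, and let $z^k=\sum_ic_iy_i^{k-1}$. The *anchored* algorithm evaluates all gradients at this one point:

$$y^k=Wy^{k-1}-\lambda_k\big(\nabla f(z^k)+n^k\big).\tag{5}$$

It is only a device for the analysis. Tildes denote laws and expectations under (5).

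**Lemma 2.** Under Assumptions 1, 3 and 4, the laws of the infinite sequence $(y^k)$ under (2) and (5) are equivalent. The density $\Lambda_K$ of the first $K$ rounds of (2) with respect to (5) satisfies $\sup_K\tilde{\mathbb E}\Lambda_K^p<\infty$ for every real $p$.

*Proof.* Let $\xi^k=\nabla f(Wy^{k-1})-\nabla f(z^k)$. Then $\Lambda_K=\exp(M-E_K/2)$, where

$$M=\sigma^{-2}\sum_{k<K}\langle\xi^k,n^k\rangle,\qquad E_K=\sigma^{-2}\|\xi\|_K^2 .$$

Since $\tilde{\mathbb E}\exp(2pM-2p^2E_K)=1$, the Cauchy–Schwarz inequality gives

$$(\tilde{\mathbb E}\Lambda_K^p)^2\le\tilde{\mathbb E}\exp\big((2p^2-p)E_K\big).$$

It suffices to show that $E_\infty$ has all exponential moments.

We have $\|\xi^k\|\le2\sqrt mG$. Since $(W-\mathbf 1c^T)\mathbf 1=0$, we also have $\|\xi^k\|\le\nu\|W-\mathbf 1c^T\|\,\|Jy^{k-1}\|$. By (4) and Cauchy–Schwarz,

$$\sum_{k\ge k_0}\|Jy^k\|^2\le\frac2{(1-\eta)^2}\sum_l\eta^{\max(k_0-l,0)}\lambda_l^2\big(mG^2+\|n^l\|^2\big).$$

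The weights on the right are summable, and their maximum tends to zero as $k_0\to\infty$. Any given exponential moment of the right side is thus finite for large $k_0$. The remaining terms of $E_\infty$ are finitely many and bounded.

Finally, the case $p=2$ gives absolute continuity on the infinite horizon, and $p=-1$ shows that the limiting density is positive. ∎

### 4.2 Avoidance of maxima and saddle points

The next theorem adapts known results [3,20–22] to the form we need.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\lambda_k=\lambda(k+1)^{-\gamma}$ for all large $k$, with $1/2<\gamma<1$. Almost surely, all $x_i^k$ converge to the same, possibly random, local minimum $\theta^*$ of $F$, and $H=\nabla^2F(\theta^*)$ is positive definite. Moreover, $e^k=\bar x^k-\theta^*$ satisfies $\sum_k\|e^k\|^4<\infty$ and, for every symmetric $B$,

$$\frac{\sum_{k<K}(e^k)^TBe^k}{\Gamma_K}\to\frac{\sigma^2}{2m}\operatorname{tr}(H^{-1}B),\qquad\Gamma_K=\sum_{k<K}\lambda_k.\tag{6}$$

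*Proof.* By Lemma 2 we may work with (5) and $c=\mathbf 1/m$. Then

$$\bar x^{k+1}=\bar x^k-\lambda_k\big(\nabla F(\bar x^k)+\bar n^k\big).$$

By Lemma 4(a) in Appendix A and coercivity, $\bar x^k$ is bounded and its limit points are stationary. Stationary points are isolated and the increments tend to zero, so $\bar x^k$ converges. There are countably many stationary points, and Lemma 4(b) excludes those with a negative Hessian eigenvalue. Lemma 1 gives consensus.

Fix a local minimum $\theta^*$ and work on the event of convergence to it. Define $\zeta^0=0$ and $\zeta^{k+1}=(I-\lambda_kH)\zeta^k-\lambda_k\bar n^k$. Lemma 5 gives $\mathbb E\|\zeta^k\|^2=O(\lambda_k)$. Since $\zeta^k$ is Gaussian, $\|\zeta^k\|^2=O(\lambda_k\ln k)$ almost surely.

The difference $q^k=e^k-\zeta^k$ tends to zero and satisfies $q^{k+1}=(I-\lambda_kH)q^k+O(\lambda_k\|e^k\|^2)$. Hence, for some $c_1>0$ and all large $k$,

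$$\|q^{k+1}\|\le(1-c_1\lambda_k)\|q^k\|+O(\lambda_k^2\ln k).$$

Lemma 5 gives $\|q^k\|=O(\lambda_k\ln k)$. This proves $\sum\|e^k\|^4<\infty$ and lets us replace $e^k$ by $\zeta^k$ in (6).

Let the symmetric matrix $X$ solve $HX+XH=B$, so that $2\operatorname{tr}X=\operatorname{tr}(H^{-1}B)$. For $\Phi_k=(\zeta^k)^TX\zeta^k$,

$$\frac{\Phi_{k+1}-\Phi_k}{\lambda_k}=-(\zeta^k)^TB\zeta^k+O(\lambda_k\|\zeta^k\|^2)-2(\bar n^k)^TX(I-\lambda_kH)\zeta^k+\lambda_k(\bar n^k)^TX\bar n^k .$$

Sum over $k<K$. The left side is $O(\ln^2K)$ by summation by parts. On the right, the second term is summable. The third gives a martingale with predictable variation $O(\Gamma_K\ln K)$, which is therefore $o(\Gamma_K)$. The fourth gives $(\sigma^2/m)\operatorname{tr}(X)\,\Gamma_K+O(1)$. This proves (6). ∎

## 5 Privacy Analysis

### 5.1 The exact law of the privacy loss

Let $M_K$ map inputs $(b^k)_{k<K}$ to $(Cw^k)_{k<K}$, where $w^k=Ww^{k-1}+\lambda_kb^k$ and $w^{-1}=0$. Let $Q_K$ be the orthogonal projector onto $(\ker M_K)^\perp$. This projector couples all rounds. The next lemma shows that on slowly varying inputs it acts as $\Pi$ in each round, with an error that does not grow with $K$.

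**Lemma 3.** Under Assumption 3 and $R_\infty<\infty$, there is a constant $c_2$, depending only on $W$, $C$ and $(\rho_k)$, such that for all $K$ and $v$,

$$\|Q_Kv-\Pi v\|_K\le c_2[v],\qquad[v]=\max_{k<K}\|v^k\|+\Big(\sum_{1\le k<K}\|v^k-v^{k-1}\|^2\Big)^{1/2}.$$

*Proof.* Writing $w^k=\lambda_ku^k$, we see that $\ker M_K$ consists of the sequences

$$\kappa^k=u^k-\rho_kWu^{k-1},\qquad u^k\in\mathcal N,\quad u^{-1}=0.\tag{7}$$

The choice $u^k=Uv^k$, with $v^{-1}=0$, gives

$$\kappa^k=(I-\Pi)v^k+WU(v^k-\rho_kv^{k-1}).\tag{8}$$

Since $Q_K\kappa=0$, it follows that $\|Q_K(v-\Pi v)\|_K\le\tau R_\infty[v]$.

Now let $\kappa$ be any sequence of the form (7). Then $\|u^k\|\le\|\kappa^k\|+\rho_k\vartheta\|u^{k-1}\|$. Since $\rho_k\to1$ and $\vartheta<1$, Young's inequality gives $\|u\|_K\le c_3\|\kappa\|_K$ with $c_3$ independent of $K$.

Put $\varphi^k=\Pi v^k$ for $k<K$ and $\varphi^K=0$. By the definition of $\mathcal H$, $\langle\varphi^k,Wu^{k-1}\rangle=\langle\varphi^k,u^{k-1}\rangle$. Therefore

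$$\sum_{k<K}\langle\varphi^k,\kappa^k\rangle=\sum_{k<K}\langle\varphi^k-\rho_{k+1}\varphi^{k+1},u^k\rangle\le c_3R_\infty[v]\,\|\kappa\|_K .$$

Thus $\|(I-Q_K)\Pi v\|_K\le c_3R_\infty[v]$. Adding the two bounds proves the lemma. ∎

Our main result follows. For $C=I$, its dichotomy is an instance of the predictable criterion for absolute continuity in [19].

**Theorem 2.** Let $f$ and $f+h$ satisfy Assumption 1, and let Assumptions 3 and 4 hold. Run (2) on $f$ and define

$$\mathcal E_K=\sum_{k<K}\|\Pi\nabla h(\bar x^k)\|^2 .$$

Then, almost surely:

(a) if $\mathcal E_\infty<\infty$, then $L_K$ converges to a finite limit;

(b) if $\mathcal E_\infty=\infty$, then $L_K\sim\mathcal E_K/(2\sigma^2)$.

*Proof.* Since $C\mathbf 1\ne0$, we can choose the anchor $c$ with $c^T$ in the row space of $C$. Then $z^k$ is a function of $V_k$. By Lemma 2, it suffices to prove the statement almost surely under (5) run on $f$, with $L_K$ still denoting the loss of the true algorithm.

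*Step 1: the anchored likelihood ratio.* Let $g^k=\nabla f(z^k)$ and $v^k=\nabla h(z^k)$. Under (5),

$$\big(C\mathbf 1\theta_0^T-Cy^k\big)_{k<K}=M_K(g+n).$$

The matrix $M_K$ is block lower triangular, with diagonal blocks $\lambda_kC$ of full row rank. Cholesky factorization gives invertible lower triangular matrices $T_K$, nested in $K$, with $T_KM_KM_K^TT_K^T=I$. The view is thus in causal one-to-one correspondence with

$$T_KM_Kg+\omega,\qquad\omega=T_KM_Kn .$$

The entries of $\omega$ are independent $N(0,\sigma^2)$, and the $k$th block of $T_KM_Kg$ is a function of $V_k$. By induction, $V_k$ is a function of $\omega^0,\dots,\omega^{k-1}$, so $\omega^k$ is independent of $V_k$. The same representation holds for $f+h$, with $g+v$ in place of $g$.

Set $\psi=T_KM_Kv$. The log-likelihood ratio of the two anchored views is

$$\tilde L_K=\frac{A_K}{2\sigma^2}-\frac1{\sigma^2}\sum_{k<K}\langle\psi^k,\omega^k\rangle,\qquad A_K=\|\psi\|_K^2=\|Q_Kv\|_K^2 .$$

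The last equality holds because $M_K^TT_K^TT_KM_K=Q_K$. The sum is a martingale with predictable variation $\sigma^2A_K$. Hence $\tilde L_K$ converges on $\{A_\infty<\infty\}$, and $\tilde L_K\sim A_K/(2\sigma^2)$ on the complement.

*Step 2: identifying $A_K$.* We have $\|z^k-\bar x^k\|\le\|c\|\,\|Jy^{k-1}\|$. By Lemma 1, both $z^k-\bar x^k$ and $z^k-z^{k-1}$ are square summable almost surely. Since $\nabla h$ is bounded and Lipschitz, $[v]$ is bounded in $K$. Lemma 3 is deterministic and applies along each path, so

$$\sup_K\big|\sqrt{A_K}-\sqrt{\mathcal E_K}\big|<\infty\quad\text{almost surely}.$$

Thus (a) and (b) hold with $\tilde L_K$ in place of $L_K$.

*Step 3: removing the anchor.* Let $r_K=dP_{f,K}/d\tilde P_{f,K}$ and $r_K'=dP_{f+h,K}/d\tilde P_{f+h,K}$. Then

$$L_K=\tilde L_K+\ln r_K-\ln r_K'.$$

Each ratio is the conditional expectation, given $V_K$, of the corresponding density in Lemma 2. By Jensen's inequality, all its integer moments are bounded in $K$ under its own anchored law. In particular, $\ln r_K$ converges to a finite limit $\tilde P_f$-almost surely.

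The term $r_K'$ needs more care, because $\tilde P_f$ may be singular to $\tilde P_{f+h}$. For each nonzero integer $p$, the process $(r_K')^p$ is an $L^1$-bounded submartingale under $\tilde P_{f+h}$. Since $e^{-\tilde L_K}=d\tilde P_{f+h,K}/d\tilde P_{f,K}$, the process

$$(r_K')^p\,e^{-\tilde L_K}$$

is an $L^1$-bounded submartingale under $\tilde P_f$. It therefore has a finite limit $\tilde P_f$-almost surely.

If $\tilde L_K$ converges, the cases $p=\pm1$ show that $\ln r_K'$ converges. If $\tilde L_K\to\infty$, then $p\,|\ln r_K'|\le\tilde L_K+O(1)$ for every integer $p\ge1$, so $\ln r_K'=o(\tilde L_K)$. This proves both claims. ∎

**Corollary 1.** In Theorem 2, suppose that only the objective of agent $j$ changes. Let $L_K^{\rm all}$ be the loss to a full eavesdropper on the same run. Almost surely, either both losses have finite limits, or both diverge and

$$L_K/L_K^{\rm all}\to\Pi_{jj}.$$

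Furthermore, $1/m\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=r$.

*Proof.* Here $\|\Pi\nabla h(\theta)\|^2=\Pi_{jj}\|\nabla h_j(\theta)\|^2$, and the full eavesdropper has $\Pi=I$. The last two claims follow from (3). ∎

**Remark 2.** The choice of weights can redistribute the leakage among the agents, but the total is fixed at $r$. No distance from the adversary brings an agent's share below $1/m$. In particular, the zero sensitivity mentioned in [1] does not persist over a run.

### 5.2 Differential privacy over finite and infinite horizons

We now prove a nonasymptotic counterpart. As in privacy amplification by iteration [18], the proof compares two runs by shifting the noise. Here the shift keeps the difference between the runs invisible in every round.

**Theorem 3.** Let $f$ and $f+h$ satisfy Assumption 1, let Assumption 3 hold, and let the stepsizes be any positive numbers. Suppose that each $\nabla h_i$ is $\nu_h$-Lipschitz, that $\|\nabla h(x)\|\le\Delta$ for all stacked $x$, and that $\|\Pi\nabla h(\theta)\|\le\Delta_\Pi$ for all $\theta$. For $\delta\in(0,1)$, put $t_\delta=\sqrt{2\ln(1/\delta)}$ and

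$$\mu=\frac{\Delta_\Pi\sqrt K+\tau\Delta(R_K+\nu S_K)}{\sigma}+\frac{(1+2\tau)\nu_hS_K}{1-\eta}\Big(\frac{\sqrt mG}\sigma+\sqrt{md}+t_\delta\Big).\tag{9}$$

Then $V_K$ is $(\mu^2/2+\mu t_\delta,\,2\delta)$-differentially private for the pair. If $\Delta_\Pi=0$ and Assumption 4 holds, the same is true for $K=\infty$, with the term $\Delta_\Pi\sqrt K$ omitted.

*Proof.* Run (2) on $f$. Put $v^k=\nabla h(x^k)$, $v^{-1}=0$, and

$$\hat y^k=y^k-\lambda_kUv^k,\qquad\hat y^{-1}=y^{-1},\qquad\hat x^k=W\hat y^{k-1}.$$

Then $C\hat y^k=Cy^k$ for all $k$. Substituting and using (8) shows that $\hat y$ is the run of (2) on $f+h$ with noise $n^k+s^k$, where

$$s^k=-\Pi v^k+WU(v^k-\rho_kv^{k-1})-\big[\nabla(f+h)(\hat x^k)-\nabla(f+h)(x^k)\big].$$

The shift $s^k$ is bounded and depends only on $n^0,\dots,n^{k-1}$.

By Lemma 1, the three terms of $s$ have $\|\cdot\|_K$-norms at most

$$\Delta_\Pi\sqrt K+\nu_hZ_K,\qquad\tau(2\nu_hZ_K+\Delta R_K),\qquad\nu\tau\Delta S_K,$$

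respectively. Gaussian concentration gives, with probability at least $1-\delta$,

$$(1-\eta)Z_K\le S_K\big(\sqrt mG+\sigma\sqrt{md}+\sigma t_\delta\big).$$

On this event, $E=\|s\|_K^2/\sigma^2$ is at most $\mu^2$.

Let $M=\sigma^{-2}\sum_{k<K}\langle s^k,n^k\rangle$ and $d\hat{\mathbb P}=e^{-M-E/2}d\mathbb P$. Under $\hat{\mathbb P}$, the shifted noise $n+s$ has independent $N(0,\sigma^2)$ entries, so $V_K$ has law $P_{f+h,K}$. With $\epsilon=\mu^2/2+\mu t_\delta$, we obtain

$$P_{f,K}(A)\le e^\epsilon P_{f+h,K}(A)+\mathbb P(E>\mu^2)+\mathbb P(M>\mu t_\delta,\ E\le\mu^2).$$

Each of the last two probabilities is at most $\delta$. For the second, apply Markov's inequality to $\exp(tM-t^2E/2)$ with $t=t_\delta/\mu$.

The hypotheses are symmetric in the two instances, which gives the reverse inequality. The case $K=\infty$ follows by approximating events of the infinite view by finite-horizon events. ∎

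**Corollary 2 (data samples).** Suppose that $f_j$ is the average of $N_j$ sample losses, each satisfying Assumption 1. For the replacement of one sample, Theorem 3 holds with

$$\mu=\frac{2G}{N_j\sigma}\Big(\sqrt{\Pi_{jj}K}+\chi_K\Big),$$

where

$$\chi_K=\tau(R_K+\nu S_K)+\frac{(1+2\tau)\nu S_K}{1-\eta}\Big(\sqrt m+\frac{\sigma(\sqrt{md}+t_\delta)}G\Big).$$

Under Assumption 4, $\chi_K$ is bounded in $K$. The coefficient $\sqrt{\Pi_{jj}}$ cannot be reduced.

*Proof.* Take $\Delta=2G/N_j$, $\nu_h=2\nu/N_j$ and $\Delta_\Pi=\sqrt{\Pi_{jj}}\,\Delta$.

For sharpness, let all losses be linear, and replace $\langle s,\theta\rangle$ by $-\langle s,\theta\rangle$ with $\|s\|=G$. The two views are Gaussian with the same covariance. Their Mahalanobis distance is $\|Q_Kv\|_K/\sigma$, where $v^k=\nabla h$ is constant. By Lemma 3, this distance is

$$\frac{2G}{N_j\sigma}\Big(\sqrt{\Pi_{jj}K}+O(1)\Big),$$

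where the $O(1)$ term is independent of $K$ and $\sigma$. ∎

**Corollary 3 (finite total budget).** Let Assumption 3 hold, and let $\lambda_k=\lambda(k+1)^{-\gamma}$ with $1/2<\gamma<1$.

(a) For any $\epsilon,\delta\in(0,1)$ there are $\sigma$ and $\lambda$ such that the infinite view is $(\epsilon,\delta)$-differentially private for all pairs that satisfy Assumption 1 and have the same reduced objectives. On instances that also satisfy Assumption 2, the algorithm converges almost surely to a local minimum.

(b) If $h$ has bounded Lipschitz gradients and $\Pi\nabla h\not\equiv0$, there is an instance $f$ for which $P_f$ and $P_{f+h}$ are mutually singular for all $\sigma$ and $\lambda$.

*Proof.* For (a), use (9) with $\Delta_\Pi=0$, $\Delta=2\sqrt mG$ and $\nu_h=2\nu$. Since $R_\infty$ does not depend on $\lambda$, we have $\mu\to0$ as $\sigma\to\infty$ and $\lambda\to0$. Theorem 1 holds for all $\sigma$ and $\lambda$.

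For (b), choose $\theta^\circ$ with $\Pi\nabla h(\theta^\circ)\ne0$, and let $f_i(\theta)=\sqrt{1+\|\theta-\theta^\circ\|^2}$ for all $i$. Theorem 1 gives $\bar x^k\to\theta^\circ$, and Theorem 2 gives $L_K\to\infty$ almost surely. ∎

### 5.3 What is revealed at a local minimum

**Theorem 4.** Let the assumptions of Theorem 1 hold. Let $f+h$ satisfy Assumption 1, and let each $h_i$ have a Lipschitz Hessian. With $\theta^*$ and $H$ as in Theorem 1, put

$$\beta_j=\sum_i\Pi_{ji}\nabla h_i(\theta^*),\qquad D_j=\sum_i\Pi_{ji}\nabla^2h_i(\theta^*).$$

Almost surely:

(a) if some $\beta_j\ne0$, then
$$L_K\sim\frac K{2\sigma^2}\sum_j\|\beta_j\|^2;$$

(b) if all $\beta_j=0$ and some $D_j\ne0$, then
$$L_K\sim\frac{\lambda K^{1-\gamma}}{4m(1-\gamma)}\sum_j\operatorname{tr}(D_jH^{-1}D_j);$$

(c) if all $\beta_j$ and $D_j$ vanish, then $L_K$ has a finite limit.

*Proof.* The $j$th row of $\Pi\nabla h(\bar x^k)$ is $\beta_j+D_je^k+O(\|e^k\|^2)$. By Theorem 1 the remainder is square summable, so

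$$\sqrt{\mathcal E_K}=\Big(\sum_{k<K}\sum_j\|\beta_j+D_je^k\|^2\Big)^{1/2}+O(1).$$

Now apply Theorem 2. In case (a) use $e^k\to0$. In case (b) use (6) with $B=\sum_jD_j^2$. In case (c), $\mathcal E_K$ is bounded. ∎

**Remark 3.** The adversary therefore separates two instances with certainty exactly when a reduced gradient or a reduced Hessian differs at the limit point. The rate in (b) does not depend on $\sigma$. Larger noise masks each gradient better, but it also makes the iterates probe the curvature more widely, and the two effects cancel.

### 5.4 The threshold on the stepsize

In [1], square summability is imposed to obtain convergence. For polynomial schedules, it is also what keeps the individual objectives hidden. The condition $W\mathcal N\ne\{0\}$ below says that the states $Wy^k$ are not determined by $Cy^k$. In the setting of Remark 1, it holds whenever some agent is unobserved.

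**Theorem 5.** Let Assumption 3 hold, let $W\mathcal N\ne\{0\}$, and let $\lambda_k=\lambda(k+1)^{-\gamma}$ with $0<\gamma\le1/2$. There are two instances in dimension $d=1$ that satisfy Assumptions 1 and 2 and have identical reduced objectives, but whose infinite views are mutually singular.

*Proof.* Choose $u\in\mathcal N$ with $Wu\ne0$. Choose positive weights $\alpha_i$ with average one such that $\beta=\alpha^TWu/m\ne0$. This is possible because such weight vectors span $\mathbb R^m$. For $t\in\{0,1\}$, define

$$f_i^{(t)}(\theta)=\alpha_i\ln\cosh\theta+t\,\big((I-W)u\big)_i\,\theta .$$

Both instances have the same reduced objectives, and $F=\ln\cosh$. We recover $t$ from the view, using the observable anchor $z^k$ from the proof of Theorem 2.

*The states tend to zero.* With $q^k=m^{-1}\sum_i\alpha_i\tanh x_i^k$, we have

$$\bar x^{k+1}=\bar x^k-\lambda_k(q^k+\bar n^k).\tag{10}$$

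By (4), $Jy^k=O(\lambda_k)$ in every $L^p$ with $p<\infty$. Hence $Jy^k\to0$ almost surely. The Gaussian sequence $\zeta^{k+1}=(1-\lambda_k)\zeta^k-\lambda_k\bar n^k$, with $\zeta^0=0$, has variance $O(\lambda_k)$ by Lemma 5. It also tends to zero almost surely.

The difference $a^k=\bar x^k-\zeta^k$ thus obeys $a^{k+1}=a^k-\lambda_k(\tanh a^k+o(1))$. For any $\varepsilon>0$ and large $k$, $|a^k|$ drops by at least $\lambda_k\tanh(\varepsilon)/2$ whenever it exceeds $\varepsilon$. Since $\lambda_k\to0$ and $\sum\lambda_k=\infty$, we get $a^k\to0$. Hence $x^k\to0$ almost surely.

*The hidden displacement biases the anchor.* By bounded convergence, $\tanh x_i^k\to0$ in $L^2$. Using (4) and $\sum_{l\ge0}W^lJ(I-W)u=Ju$, we obtain, in $L^2$,

$$Jy^{k-1}=-t\lambda_kJu+\xi^k+o(\lambda_k),\qquad\xi^k=-\sum_{l<k}\lambda_lW^{k-1-l}Jn^l .$$

Let $\psi=c-W^T\alpha/m$. Then $\psi^T\mathbf 1=0$, and $\psi^Tu=-\beta$ because $c^Tu=0$. Taylor expansion at $\bar x^k$ gives

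$$\begin{aligned}\tanh z^k-q^k&=\operatorname{sech}^2(\bar x^k)\,\psi^TJy^{k-1}+O(\|Jy^{k-1}\|^2)\\&=t\beta\lambda_k+\psi^T\xi^k+o(\lambda_k),\end{aligned}\tag{11}$$

where the last remainder is in $L^1$.

*The test.* Multiply (11) by $\lambda_k$ and sum over $k<K$. By (10),

$$\sum_{k<K}\lambda_kq^k=\theta_0-\bar x^K-\sum_{k<K}\lambda_k\bar n^k,$$

which is $O(S_K)$ in probability. The sum $\sum_{k<K}\lambda_k\psi^T\xi^k$ is centered with variance $O(S_K^2)$. Since $S_K\to\infty$,

$$S_K^{-2}\sum_{k<K}\lambda_k\tanh z^k\to t\beta\quad\text{in probability}.$$

The left side is a function of the view. Along a common subsequence it converges almost surely under both laws, to different limits. The laws are therefore singular. ∎

## 6 Examples

### 6.1 An agent that receives one sum

Let a single curious agent $a$ see only $y_a^k$ and $(Wy^k)_a$. This happens on any graph with secure summation in neighborhoods. It also happens without cryptography on a directed ring, where each agent has one other in-neighbor.

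Here $r=2$. Both $\mathbf 1$ and $e_a$ lie in $\mathcal H$, so they span it, and

$$\Pi_{jj}=\frac1{m-1}\qquad(j\ne a).$$

To leading order, Corollary 2 is then the guarantee of a trusted server that releases only the sum of the other agents' noisy gradients. By Corollary 3, every redistribution of the objective among those agents that preserves its sum and Assumption 1 can be protected for all time. One choice of $\sigma$ and $\lambda$ works for all $a$.

### 6.2 An undirected ring

Let $m\ge4$, with equal link weights and positive self-weights. Let one curious agent see both of its neighbors, and number the other agents $1,\dots,M$ along the ring, where $M=m-1$.

By Remark 1, the members of $\mathcal H$ are affine in $j$ on these agents. Apart from its own objective, the curious agent thus has the two reduced objectives $\sum_jf_j$ and $\sum_jjf_j$. Moreover,

$$\Pi_{jj}=\frac1M+\frac{12\big(j-\frac{M+1}2\big)^2}{M(M^2-1)}<\frac4M .$$

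Even its immediate neighbors, all of whose messages it reads, gain a factor of order $m$ over the full-eavesdropper rate. Their messages carry the accumulated noise of the agents behind them, and the adversary cannot remove that noise.

## 7 Conclusions

For noisy decentralized gradient descent with bounded Lipschitz gradients and slowly varying square-summable stepsizes, we have determined the asymptotic privacy loss to a passive linear observer. Each independent observed combination of messages exposes one weighted sum of the objectives, and changes that preserve these sums have finite total loss. Under the assumptions of Theorem 4, the loss diverges only through the gradients and Hessians of the sums at the limiting minimum.

The additive terms in our finite-horizon bound grow with the size and mixing time of the network, and we do not claim that they are optimal. The budget for an arbitrary change of one sample still diverges, at the rate given in Corollary 2. Time-varying graphs and active adversaries are not covered.

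## Appendix A

**Lemma 4** ([21, Proposition 3], [22, Theorem 1])**.** Let $\theta^{k+1}=\theta^k-\lambda_k(\nabla F(\theta^k)+\xi^k)$, where the $\xi^k$ are independent, identically distributed, centered, nondegenerate Gaussian vectors. Suppose $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.

(a) If $F$ is bounded below and has a Lipschitz gradient, then almost surely $F(\theta^k)$ converges and $\nabla F(\theta^k)\to0$.

(b) If $F$ also has a Lipschitz Hessian, then any given stationary point with a negative Hessian eigenvalue is the limit of $\theta^k$ with probability zero.

The last lemma is a version of Chung's classical lemma.

**Lemma 5.** Let $\lambda_k=\lambda(k+1)^{-\gamma}$ for large $k$, with $0<\gamma<1$. Let $b_k=\lambda_k$ or $b_k=\lambda_k\ln k$. If $q_k\ge0$ and $q_{k+1}\le(1-c_1\lambda_k)q_k+O(\lambda_kb_k)$ for large $k$, with $c_1>0$, then $q_k=O(b_k)$.

*Proof.* Since $b_k/b_{k+1}=1+o(\lambda_k)$, the ratio $u_k=q_k/b_k$ eventually satisfies $u_{k+1}\le(1-c_1\lambda_k/2)u_k+O(\lambda_k)$. It is therefore bounded. ∎
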